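\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Three complexity dichotomies for resource allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a class $\Gamma$ of monotone utility functions, and let every agent apply a member of $\Gamma$ to some of the indivisible resources. We assume that the members of $\Gamma$ are \emph{plain}: a resource that adds nothing to a bundle adds nothing to larger bundles, and two resources that add the same positive amount to a bundle are interchangeable. Additive functions, $\max$-utility functions with atomic demands, and all monotone functions without ties are plain. We obtain three dichotomies, each with an explicit criterion:
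\begin{itemize}
\item If $\Gamma$ contains the $\max$-utility functions with atomic demands, then finding a leximin-maximal allocation is either polynomial or $\mathsf{NP}$-hard.
\item Deciding Pareto-optimality is in $\mathsf{P}$ if all Pareto-optimal allocations over $\Gamma$ are supported by prices, and $\mathsf{coNP}$-complete otherwise. The first case consists of three families. For $\max$-utility functions with distinct demands on arbitrary bundles, which need not be plain, the dichotomy holds with a fourth easy family.
\item If $\Gamma$ contains the additive functions with coefficients 0 and 1, then deciding whether a Pareto-optimal and envy-free allocation exists is either $\mathsf{NP}$-complete or $\Sigma_2^p$-complete.
\end{itemize}
\end{abstract}

\section{Introduction}

This paper is about the boundary between easy and hard problems in the allocation of indivisible resources. We start from three results of de Keijzer \cite{dK}. For $\max$-utility functions with atomic demands, a leximin-maximal allocation can be found in polynomial time. For additive functions, deciding Pareto-optimality is $\mathsf{coNP}$-complete, and deciding whether an efficient and envy-free allocation exists is $\Sigma_2^p$-complete.

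Both kinds of agent report one number per resource, and they differ only in how they combine these numbers. What is it about a utility function that makes the problems hard? To make this precise we fix a class $\Gamma$ of utility functions, as Schaefer \cite{Sch} fixes a set of relations for the satisfiability problem. The three results then become three questions:
\begin{enumerate}
\item Which functions can be added to the $\max$-utility functions without making the leximin problem hard?
\item For which $\Gamma$ can Pareto-optimality be decided in polynomial time?
\item Which functions can be added to the 0/1-additive functions without making the existence of an efficient and envy-free allocation $\Sigma_2^p$-complete?
\end{enumerate}
We answer them for every class of plain functions, finite or infinite. Plainness restricts only the ties between bundles, so the functions need not be additive or submodular. Functions with other kinds of ties, such as general matroid rank functions, are not classified here. The number of agents is unbounded throughout.

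Section \ref{sec:leximin} treats the first question. Other easy and hard cases were known \cite{BCIZ,BD}. We find the condition under which de Keijzer's exponential weights keep working, and show that the problem is $\mathsf{NP}$-hard whenever the condition fails.

Section \ref{sec:po} contains the main result. Earlier work on the second question considers particular domains. Pareto-optimality can be tested by looking for a trading cycle when preferences are lexicographic \cite{ABLLM} or conditionally lexicographic \cite{FLSTY}. Coreno and Feng \cite{CF} show that the latter form a maximal domain on which such cycles suffice. For additive functions the problem is easy with two common values and hard with three \cite{ABLLM}. Jin and Tao \cite{JT} treat two positive values per agent. (These two-valued models differ from ours, in which an agent may also ignore resources.) We show that there are three families on which a cycle test works, one of which contains the lexicographic domains. Every plain class that lies in none of them is $\mathsf{coNP}$-complete, already for two of its members.

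The same three families are exactly those on which the second welfare theorem holds, in the form of definition \ref{def:prices}. A second welfare theorem was known for two additive agents \cite{BNT}. Roughgarden and Talgam-Cohen \cite{RT} showed that guaranteed existence of prices has algorithmic consequences. For plain classes we obtain a converse: unless $\mathsf{P}=\mathsf{NP}$, Pareto-optimality is easy to verify only when prices always verify it.

Section \ref{sec:eef} treats the third question. The problem is $\mathsf{NP}$-complete for 0/1-additive functions \cite{BL}, and Bu and Tao \cite{BT} recently proved it $\Sigma_2^p$-complete for coefficients in $\{0,1,2\}$. This is one instance of our criterion. The criterion is that of section \ref{sec:po}, applied only to bundles that are worth at least as much as every single resource.

\section{Leximin-maximal allocations beyond $\max$-utility}\label{sec:leximin}

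We begin with the definitions that all sections share. Then we state the first dichotomy and prove it.

\subsection{Preliminaries}

We write $X+y$ for $X\cup\{y\}$ and $X-x$ for $X\setminus\{x\}$, and likewise for adding and removing sets.

\begin{definition}[Types and settings]
A \emph{type} is a monotone function $u:2^S\to\mathbb{Q}$, with $S$ finite and $u(\varnothing)=0$. A \emph{$\Gamma$-setting} has a set $\mathcal{O}$ of $m$ resources and $n$ agents. Each agent $i$ has a type $u\in\Gamma$, whose set $S$ is identified with some subset of $\mathcal{O}$, his \emph{support}. His utility function is $u_i(X)=u(X\cap S)$.
\end{definition}

A \emph{$\max$-type} is a $\max$-utility function with atomic demands: each resource has a demand, and a bundle is worth the largest demand in it. A \emph{counting type} is a function $u(X)=|X|$. Agents with counting types are the 0/1-additive agents.

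Our algorithms need only evaluate utilities in polynomial time, and membership in $\Gamma$ is a promise. Each of our reductions uses finitely many fixed types.

\begin{definition}[Allocations]
An \emph{allocation} $a$ consists of disjoint bundles $a_1,\dots,a_n$. Resources in no bundle are \emph{free}. The allocation is \emph{leximin-maximal} if its increasingly sorted utility vector is lexicographically largest. It is \emph{Pareto-optimal} if no allocation is at least as good for all agents and better for one. It is \emph{envy-free} if $u_i(a_i)\ge u_i(a_j)$ for all $i,j$.
\end{definition}

\begin{definition}[Plain and strict types]
A resource $x$ is \emph{worthless} at $T$ if $u(T+x)=u(T)$. Two resources are \emph{interchangeable} if $u$ is invariant under transposing them. A type is \emph{plain} if:
\begin{itemize}
\item[(P1)] a resource that is worthless at $T$ is worthless at every superset of $T$;
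\item[(P2)] if $u(T+x)=u(T+y)>u(T)$, then $x$ and $y$ are interchangeable.
\end{itemize}
A type is \emph{strict} if $u(T+x)=u(T+y)>u(T)$ never holds for $x\ne y$.
\end{definition}

Additive types, $\max$-types and injective types are plain. A strict type satisfies (P2) but may violate (P1). The general $\max$-utility function $u(X)=\max_{T\subseteq X}d(T)$ of \cite{dK} is strict whenever its positive demands $d(T)$ are distinct.

\begin{definition}[$\max$-like types]
A type is \emph{$\max$-like} if, for all $T$ and distinct $x,y,z\notin T$ with $u(T+x)>u(T+y)\ge u(T+z)$:
\begin{itemize}
\item[(M1)] $z$ is worthless at $T+y$;
\item[(M2)] if $u(T+y)>u(T+z)$, then $z$ is also worthless at $T+x$.
\end{itemize}
\end{definition}

For example, $\max$-types and counting types are $\max$-like.

\begin{definition}[LEXIMIN-ALLOCATION($\Gamma$)]
Given a $\Gamma$-setting, find a leximin-maximal allocation.
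\end{definition}

\subsection{A dichotomy for LEXIMIN-ALLOCATION($\Gamma$)}

\begin{theorem}\label{thm:leximin}
Let $\Gamma$ be a class of plain types that contains the $\max$-types. If all its members are $\max$-like, then LEXIMIN-ALLOCATION($\Gamma$) is solvable in polynomial time. Otherwise it is $\mathsf{NP}$-hard.
\end{theorem}

We use two known facts about gross substitutes functions; see the survey \cite{PL}. First, a monotone function $w$ is gross substitutes if and only if it is submodular and, for all $T$ and distinct $x,y,z\notin T$, the largest of
\begin{gather*}
\sigma_x=w(T+x)+w(T+y+z),\qquad \sigma_y=w(T+y)+w(T+x+z),\\
\sigma_z=w(T+z)+w(T+x+y)
\end{gather*}
is attained at least twice \cite{RGP}. Second, given value oracles for gross substitutes functions $w_i$, an allocation that maximizes $\sum_iw_i(a_i)$ can be found in polynomial time \cite{Mur}.

\begin{center}
\begin{tabular}{|rp{11.5cm}|}\hline
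& \textbf{Algorithm A}\\
\textbf{Input:} & A setting with plain, $\max$-like types.\\
\textbf{Output:} & A leximin-maximal allocation.\\
\textbf{1.} & List all values $0=t_0<t_1<\cdots$ that the agents' utilities take.\\
\textbf{2.} & Put $w_i(X)=1-(n+1)^{-j}$, where $u_i(X)=t_j$.\\
\textbf{3.} & Return an allocation that maximizes $\sum_iw_i(a_i)$.\\ \hline
\end{tabular}
\end{center}

The output is leximin-maximal, because one agent with utility $t_j$ costs more than $n$ agents with higher utilities. The next two lemmas show that steps 1 and 3 take polynomial time. The third lemma completes the proof of theorem \ref{thm:leximin}.

\begin{lemma}
Let $u$ be plain and $\max$-like. Let $G_0=\varnothing$, and let $G_{k+1}=G_k+g_{k+1}$, where $g_{k+1}\notin G_k$ maximizes the utility. Then every positive value of $u$ has the form $u(G_k+y)$.
\end{lemma}
\begin{proof}
Among the bundles with a given value, take a bundle $Y$ that contains $G_k$ for the largest possible $k$. If $u(Y)=u(G_k)$ we are done. Otherwise $u(G_{k+1})>u(G_k)$ by (P1). No $y\in Y$ satisfies $u(G_k+y)=u(G_{k+1})$, since by (P2) we could replace it by $g_{k+1}$. Let $y$ be the best addition to $G_k$ from $Y\setminus G_k$. By (M1) every other resource of $Y$ is worthless at $G_k+y$. So $u(Y)=u(G_k+y)$ by (P1).
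\end{proof}

\begin{lemma}
Every $w_i$ is gross substitutes.
\end{lemma}
\begin{proof}
We drop the index $i$. By the choice of weights,
\begin{equation}\label{eq:weights}
u(X),u(X')>u(Y)\quad\Longrightarrow\quad w(X)+w(X')>w(Y)+w(Y')\text{ for every }Y'.
\end{equation}
Hence $w(T+x)+w(T+y)\ge w(T)+w(T+x+y)$: use (P1) if $x$ or $y$ is worthless at $T$, and (\ref{eq:weights}) otherwise. So $w$ is submodular.

Now let $u(T+x)\ge u(T+y)\ge u(T+z)$. If two of these values are tied, then the two corresponding sums $\sigma$ are equal, by (P1) or (P2). Suppose $u(T+y)>u(T+z)$. Then $\sigma_x=\sigma_y$, by a tie or by (M1) and (M2), and $\sigma_z<\sigma_x$ by (\ref{eq:weights}). Suppose instead $u(T+y)=u(T+z)$. Then $\sigma_y=\sigma_z$, and $\sigma_x\le\sigma_y$ by a tie or by (M1).
\end{proof}

\begin{lemma}
If $\Gamma$ contains the $\max$-types and a type $u$ that is not $\max$-like, then LEXIMIN-ALLOCATION($\Gamma$) is $\mathsf{NP}$-hard.
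\end{lemma}
\begin{proof}
Satisfiability is $\mathsf{NP}$-hard for clauses of at most three literals when each variable has one negative and at most two positive occurrences \cite{Tov}. Create a resource for each occurrence. A \emph{helper} is a $\max$-type agent with demand $H>u(S)$ for each resource in his support. Each clause gets a helper whose support is the set of its occurrences.

Let $T,x,y,z$ violate (M1) or (M2). Every agent of type $u$ below has a private copy of $T$. Each resource of his support outside $T+x+y+z$ is the entire support of a further helper. He therefore cannot have it if all utilities are to be positive.

Suppose (M1) fails; this case is in the style of \cite{BD}. Each variable gets one agent of type $u$, with the negative occurrence as $x$ and the positive occurrences as $y$ and $z$. A missing occurrence is a private resource. To reach $t=\min\{u(T+x),u(T+y+z)\}$ he needs $x$, or both $y$ and $z$. So all agents can reach $t$ if and only if the formula is satisfiable.

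Suppose (M1) holds and (M2) fails. Each variable gets four agents of type $u$. Agents 1 and 2 have the same $x$, and so do 3 and 4. Agents 2 and 3 have the same $y$, and so do 4 and 1. The positive occurrences serve as $z$ for agents 1 and 3, and the negative occurrence for agent 2. Any remaining $z$ is private.

If all utilities are at least $u(T+y)$, then each of the four agents has exactly one of the four shared resources. So either agents 1 and 3, or agents 2 and 4, hold their $x$. The other two have utility $u(T+y)$ by (M1). A holder of $x$ reaches $u(T+x+z)$ only if he also takes his $z$. Let $K$ be the sorted vector with an entry $H$ for each helper, and two entries $u(T+y)$ and two entries $u(T+x+z)$ for each variable. No allocation is better than $K$, and $K$ is attained if and only if the formula is satisfiable.
\end{proof}

\section{Complexity of deciding Pareto-optimality for a class of utility functions}\label{sec:po}

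The criterion in this section concerns the ways in which an agent can be compensated for giving up resources.

\begin{definition}[Trades and swaps]
A resource $x\in X$ is \emph{essential} in $X$ if $u(X-x)<u(X)$. A \emph{trade} at $X$ is a pair $(R,W)$ such that $R$ consists of essential resources of $X$, $W\cap X=\varnothing$, and $u(X-R+W)\ge u(X)$. It is \emph{balanced} if $|R|=|W|$. A trade $(\{x\},\{y\})$ is a \emph{swap}, written $x\to y$. The swap is \emph{strict} if $u(X-x+y)>u(X)$.
\end{definition}

\begin{definition}[Exchange classes]
Consider the following conditions on a type and a bundle $X$.
\begin{itemize}
\item[(T1)] In every trade at $X$, each $x\in R$ has a swap $x\to y$ with $y\in W$.
\item[(T2)] Every trade at $X$ has $|W|\ge|R|$.
\item[(T3)] If $z$ is worthless at $X$, then every swap at $X+z$ is a swap at $X$.
\item[(T4)] In every balanced trade at $X$, each $x\in R$ has a swap $x\to y$ with $y\in W$.
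\item[(T5)] In every balanced trade at $X$, each $y\in W$ has a swap $x\to y$ with $x\in R$.
\end{itemize}
\emph{Property I} is (T1). \emph{Property II} is (T2), (T3) and (T4). \emph{Property III} is (T2), (T3) and (T5). We call $\Gamma$ an \emph{exchange class} if one and the same property holds for all its types at all bundles.

A bundle $X$ is \emph{large} if $u(X)\ge u(\{y\})$ for all $y$. We call $\Gamma$ an \emph{exchange class on large bundles} if one and the same property holds for all its types at all large bundles.
\end{definition}

Each of the three properties passes from a type to the utility function of an agent of that type. Clearly (T1) implies (T4). It also implies (T3): a swap $x\to y$ at $X+z$ gives a trade $(\{x\},\{y,z\})$ at $X$, and $x\to z$ is not a swap because $x$ is essential in $X+z$.

Lexicographic types and $\max$-types have property I. Counting types have all three properties. The table gives further additive examples.
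\begin{center}
\begin{tabular}{r|c|c|c|c|c|}
coefficients & $(2,1,1)$ & $(3,1,1)$ & $(3,2,2)$ & $(7,5,5,4)$ & $(7,6,6,4)$\\ \hline
properties & none & I & II, III & II & III\\ \hline
\end{tabular}
\end{center}

\begin{definition}[Supporting prices]\label{def:prices}
Prices $\pi:\mathcal{O}\to\mathbb{R}_{\ge0}$, extended additively to bundles, \emph{support} an allocation $a$ if they vanish on the free resources, and $u_i(Y)\ge u_i(a_i)$ always implies $\pi(Y)\ge\pi(a_i)$, with strict inequality if $u_i(Y)>u_i(a_i)$.
\end{definition}

A supported allocation is Pareto-optimal, since an improvement would cost more than all resources together.

\begin{definition}[PO-ALLOCATION($\Gamma$)]
Given a $\Gamma$-setting and an allocation, decide whether the allocation is Pareto-optimal.
\end{definition}

\begin{theorem}\label{thm:po}
Let $\Gamma$ be a class of plain types.
\begin{enumerate}
\item If $\Gamma$ is an exchange class, then PO-ALLOCATION($\Gamma$) is in $\mathsf{P}$, and every Pareto-optimal allocation of every $\Gamma$-setting is supported by prices.
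\item Otherwise PO-ALLOCATION($\Gamma$) is $\mathsf{coNP}$-complete, already for a subclass of at most two types, and some $\Gamma$-setting has a Pareto-optimal allocation that is not supported by prices.
\end{enumerate}
\end{theorem}

For instance, each of the last two types in the table is easy by itself, and together they are hard.

Without (P1) another easy family appears. Call a type \emph{bijunctive} if, whenever $u(Y)<t$, there is a set $C\subseteq S\setminus Y$ with $|C|\le2$ and $u(S\setminus C)<t$.

\begin{theorem}\label{thm:strict}
Let $\Gamma$ be a class of strict types. Then PO-ALLOCATION($\Gamma$) is in $\mathsf{P}$ if $\Gamma$ is an exchange class or all its types are bijunctive. Otherwise it is $\mathsf{coNP}$-complete.
\end{theorem}

We prove both theorems together. Lemma \ref{lem:alg} gives the algorithm and the prices. Lemma \ref{lem:network} turns any failure of the criterion into a network of agents that tests a formula.

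\subsection{A polynomial time algorithm for exchange classes}

The algorithm adapts the cycle test used for lexicographic preferences \cite{ABLLM,FLSTY}.

\begin{center}
\begin{tabular}{|rp{11.5cm}|}\hline
& \textbf{Algorithm B}\\
\textbf{Input:} & A setting and an allocation $a$.\\
\textbf{1.} & While some bundle has a resource that is not essential, make one such resource free.\\
\textbf{2.} & Form the digraph on $\mathcal{O}$ whose arcs are the swaps of the agents at their bundles. Let $F$ be the set of resources from which a free resource is reachable, including the free resources.\\
\textbf{3.} & Reject if $u_i(a_i\cup F)>u_i(a_i)$ for some $i$.\\
\textbf{4.} & Reject if a strict arc lies on a cycle. Otherwise accept.\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:alg}
Let the types be all plain or all strict. Suppose that one and the same property I, II or III holds for every agent $i$ at every bundle worth at least $u_i(a_i)$. If algorithm B rejects, then $a$ is not Pareto-optimal. If it accepts, then $a$ is supported by prices.
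\end{lemma}
\begin{proof}
Step 1 changes no utility, and prices that support the new allocation also support the old one. So assume that all allocated resources are essential. By (P2), the ends of a non-strict arc are interchangeable for its agent.

\paragraph{Rejection in step 3.}
Let the types be strict. If an arc enters a free resource, that swap is an improvement. If not, all of $F$ is free and can be given to $i$.

Let the types be plain. By (P1), some $y\in F$ satisfies $u_i(a_i+y)>u_i(a_i)$ for some $i$. Among all such $y$, choose one with a shortest path to a free resource. No arc of this path is strict, since its head would be a closer choice. Carry out the swaps on the path. Each bundle changes by disjoint transpositions of interchangeable resources, and those of agent $i$ fix $y$. So no utility changes, $y$ is now free, and $i$ still gains from it.

\paragraph{Rejection in step 4.}
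Take a shortest cycle that has a strict arc. We claim that carrying out its swaps is an improvement. The difficulty is that the cycle may visit an agent several times. The argument resembles the unique matching lemma for matroids.

Fix an agent with utility $u$ and bundle $X$. Let $x_j\to y_j$, $j\in I$, be his strict arcs on the cycle. His other arcs on the cycle are disjoint from these and transpose interchangeable resources, so we may ignore them. For $J\subseteq I$, let $X_J$ be $X$ after the swaps in $J$. It suffices to show that $u(X_J)>u(X)$ for all $J\neq\varnothing$.

First we show that $x_j\to y_k$ is not an arc for $j\ne k$. It is not a strict arc, since that would give a shorter cycle. Suppose it is a non-strict arc, so that $x_j$ and $y_k$ are interchangeable. Then the four bundles
\[
X,\qquad X-x_j+y_k,\qquad X-x_k+y_j,\qquad X_{\{j,k\}}
\]
are all worth at most $u(X)$, because the last two have equal utility. These are the bundles obtained from either of $X_{\{j\}}$ and $X_{\{k\}}$ by replacing one resource in the direction of the other. At least one of them is as good as the worse of $X_{\{j\}}$ and $X_{\{k\}}$. This follows from monotonicity if one of the two resources to be replaced is not essential, and from (T4) or (T5) otherwise. That bundle is better than $X$, a contradiction.

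Now use induction on $|J|$, the case $|J|=1$ being given. Take distinct $j,k\in J$, named so that $P=X_{J-j}$ and $Q=X_{J-k}$ satisfy $u(X)<u(P)\le u(Q)$. Then $P\setminus Q=\{x_j,y_k\}$ and $Q\setminus P=\{x_k,y_j\}$. We show that $x_j\to y_j$ is a swap at $P$, which gives $u(X_J)\ge u(P)$.
\begin{description}
\item[Property I.] The bundle $P-x_j+x_k$ arises from $X$ by a balanced exchange that gives up $x_j$ and does not bring in $y_j$. By (T4) at $X$, it is worse than $X$. So $x_j$ is essential in $P$, and $x_j\to x_k$ is not a swap at $P$. Apply (T1) to the trade $(\{x_j\},\{x_k,y_j\})$ at $P$.
\item[Property II.] By (T2) at $X$, both $P-x_j$ and $P-y_k$ are worse than $X$. So $(P\setminus Q,Q\setminus P)$ is a balanced trade at $P$. As before, $x_j\to x_k$ is not a swap at $P$. Apply (T4).
\item[Property III.] Again $(P\setminus Q,Q\setminus P)$ is a balanced trade at $P$. The bundle $P-y_k+y_j$ arises from $X$ by a balanced exchange that brings in $y_j$ and keeps $x_j$. By (T5) at $X$, it is worse than $X$. So $y_k\to y_j$ is not a swap at $P$. Apply (T5).
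\end{description}

\paragraph{Acceptance.}
Number the strongly connected components topologically. This gives $r:\mathcal{O}\to\{1,\dots,m\}$, which is nondecreasing along all arcs and increasing along strict arcs. Let $M=m+1$. Put $\pi=0$ on $F$. For $x\notin F$ put
\[
\pi(x)=M^{r(x)}\ \text{(I)},\qquad \pi(x)=M^{m+1}+M^{r(x)}\ \text{(II)},\qquad \pi(x)=M^{m+1}-M^{m-r(x)}\ \text{(III)}.
\]

Fix an agent with bundle $X$. By step 3, $u(X\cup F)=u(X)$. We claim that every $x\in X\setminus F$ is essential in $X\cup F$, and that every swap $x\to y$ at $X\cup F$ is an arc. To see this, add the resources $z\in F$ to $X$ one at a time. If $x$ stopped being essential on adding $z$, then $x\to z$ would be a swap just before, hence an arc, and $x$ would lie in $F$. By (T3), no new swap appears.

Let $u(Y)\ge u(X)$. We may assume $F\subseteq Y$. Put $R=X\setminus Y$ and $W=Y\setminus(X\cup F)$, so that $(R,W)$ is a trade at $X\cup F$. If some $x\in R$ and $y\in W$ are interchangeable, then $x\to y$ is an arc. Replacing $y$ by $x$ in $Y$ then keeps the utility and does not raise the price. So we may assume that all swaps from $R$ to $W$ are strict arcs. If $W=\varnothing$, then $R=\varnothing$, and $Y$ has the same utility and price as $X$. Otherwise we show that $\pi(W)>\pi(R)$.

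This is clear if $R=\varnothing$. Under properties II and III it also holds if $|W|>|R|$, because of the term $M^{m+1}$, and by (T2) the only other trades are balanced. In the remaining cases under I and II, take $x\in R$ with the largest $r$. It has a swap to some $y\in W$, so $M^{r(y)}>\sum_{x'\in R}M^{r(x')}$. Under III, take $y\in W$ with the smallest $r$. It has a swap from some $x\in R$, so $M^{m-r(x)}>\sum_{y'\in W}M^{m-r(y')}$. In each case $\pi(W)>\pi(R)$.
\end{proof}

\subsection{The reduction}

As in \cite{dK}, an improvement will consist of agents passing resources around a network that checks a formula. Here we cannot choose the utility functions, so the network has to be built from whatever violations $\Gamma$ provides.

\begin{definition}[Networks and runs]
A \emph{node} is an agent with a bundle $X$, a set of essential resources of $X$ called \emph{outputs}, and a set of resources outside $X$ called \emph{inputs}. The other resources of his support outside $X$ are \emph{locked}. In a \emph{network}, every input is either an output of another node or a \emph{spare}, which lies in no bundle. An output or a spare may be an input of several nodes. The supports are otherwise disjoint.

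A \emph{run} moves some outputs and spares, each to one node that has it as an input, in such a way that no node loses utility. We say that these resources are \emph{received}, and that the moved outputs are \emph{released}. The run is \emph{trivial} if no output is released.
\end{definition}

What a node releases and receives in a run is a trade. In particular, a node that receives nothing releases nothing.

A \emph{choice node} has one output and two inputs, either of which can be swapped for the output. A \emph{choice tree} is a tree of choice nodes. It can have any number of inputs, and it can release its final output exactly when it receives at least one of them. With one input it is just a direct connection.

\begin{lemma}\label{lem:network}
Suppose that $\Gamma$ is not an exchange class, its types satisfy (P2), and it provides a choice node. Let $\varphi$ be a CNF formula in which both literals of each variable occur. One can build in polynomial time a network $N_\varphi$ with the following properties. For each variable $v$ it has an output $e_v$ that is an input of exactly two nodes, labelled $v$ and $\neg v$.
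\begin{itemize}
\item[(a)] A node that receives only spares does not gain, and needs all its outputs.
\item[(b)] In a nontrivial run every $e_v$ is released, and the labels of the receiving nodes form a satisfying assignment.
\item[(c)] Every satisfying assignment arises in this way from a run in which some node gains.
\item[(d)] If every clause has two literals, then no prices support an allocation in which the nodes hold their bundles and the spares are free.
\end{itemize}
If $\Gamma$ is not an exchange class on large bundles and the choice node has a large bundle, then all nodes can be given large bundles.
\end{lemma}
\begin{proof}
For the last statement, read all conditions below at large bundles only.

Since property I fails, there is a trade $(\{x\},W)$ at some $X$ with no swap from $x$ into $W$. Choose $W$ minimal, so that $|W|\ge2$. This is a \emph{conjunction node}: it releases $x$ only if it receives all of $W$.

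Take $y\in W$ and $T=X-x+W-y$. Then $T$ is worse than $X$, while $T+x$ and $T+y$ are at least as good as $X$. These two bundles differ in utility by (P2), because $u(X-x+y)\ne u(X)$. So the worse of the two has a strict swap. We call the resulting node, with one output and one input, a \emph{bonus node}. Its bundle is large if $X$ is.

Since properties II and III fail as well, one of the following cases applies.

\paragraph{Case 1: (T3) fails.}
The violation gives a \emph{guard node}, with output $x$ and inputs $y,z$. It needs both inputs to release $x$, and gains nothing from $z$ alone. Its input $z$ will be a spare, so (a) holds. Create a spare $z_o$ for each occurrence $o$ of a literal.

The network is a ring of stages, and the output of each stage is the entry of the next. One stage is a bonus node. Every other stage consists of branches that start at its entry and are joined at their ends by a choice tree. A branch is a chain of guard nodes, each taking the preceding output as its $y$.
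\begin{itemize}
\item The stage of a variable $v$ has entry $e_v$ and a branch for each literal $\ell\in\{v,\neg v\}$. This branch has one node, with spare $z_o$, for each occurrence $o$ of the opposite literal. Its first node is labelled $\ell$.
\item The stage of a clause has a branch for each occurrence $o$ in the clause. This branch is a single node with spare $z_o$.
\end{itemize}
Trace a released output backwards around the ring. In every stage we pass along a whole branch, and this branch has received all its spares. No spare is received twice, so the branch used in each clause belongs to a true literal. This proves (b). For (c), use one such branch in each stage, and note that the bonus node gains.

Supporting prices vanish on spares. So they never increase as we follow a branch in each stage around the ring, and they decrease at the bonus node. This is impossible, which proves (d).

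\paragraph{Gates.}
The other two cases use no spares, so (a) is immediate. A \emph{$k$-gate} is a set of nodes with $k$ inputs called \emph{entries} and $k$ outputs called \emph{exits}. Its remaining inputs and outputs are identified in pairs. We require:
\begin{itemize}
\item[(G1)] the outputs and inputs of each node form a trade;
\item[(G2)] if a run releases an exit, then all entries are received;
\item[(G3)] if no entry is received, then no node of the gate releases anything.
\end{itemize}
We first build $N_\varphi$ from gates, and then construct the gates.

Let the \emph{elements} be the variables, clauses and occurrences of $\varphi$. Form the following sets of elements:
\begin{itemize}
\item for each literal, its variable together with all occurrences of the opposite literal;
\item for each occurrence $o$ in a clause $c$, the sets $\{c,o\}$ and $\{o\}$.
\end{itemize}
An exact cover uses one literal set per variable. A choice of literal sets extends to an exact cover if and only if it satisfies $\varphi$.

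Take a \emph{master} gate with an entry $f_t$ and an exit $e_t$ for each element $t$. For each set $Q$, take a $|Q|$-gate whose entries are the $e_t$ with $t\in Q$, and index its exits by $Q$. For each $t$, a choice tree collects the exits with index $t$ and delivers $f_t$. For one $t$, insert a bonus node just before $f_t$. Each $e_v$ is an entry of the gates of two literal sets, and these literals are the labels.

If the master releases no exit, then the run is trivial, by (G3) for the set gates and then for the master. Otherwise the master receives every $f_t$. So the sets whose gates release an exit cover all elements, and they are disjoint by (G2). This proves (b). For (c), let all nodes of the master and of the gates in an exact cover carry out their trades.

For (d), sum the price inequalities for the trades in (G1). This shows that the entries of a gate cost at least as much as its exits. An exit with index $t$ of a set gate costs at least $\pi(f_t)$, and strictly more for the $t$ with the bonus node. Every element lies in exactly two of the literal sets and sets $\{c,o\}$. Summing over these sets gives $\sum_t\pi(e_t)>\sum_t\pi(f_t)$, which contradicts the inequality for the master.

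\paragraph{Case 2: (T2) fails.}
At a bundle where it fails, take a trade with $|R|>|W|$ and with $p=|W|$ minimal. Then $p\ge1$, and we may assume $|R|=p+1$. Call this node an \emph{amplifier}. If it receives fewer than $p$ inputs, it releases no more than it receives.

Form a chain of amplifiers, in which $p$ outputs of each are the inputs of the next. Call all other outputs of the chain \emph{side outputs}. If the first amplifier receives $j<p$ inputs, then by induction at most $j$ side outputs are released.

Supply the $p$ inputs of the first amplifier from $p$ trees of conjunction nodes, each with at least $p+k$ inputs. Let $k$ inputs of the first tree be the entries, and let all other inputs of the trees be distinct side outputs. Choose the length of the chain so that $k$ side outputs remain. These are the exits.

Suppose some entry is not received. Then the first tree does not deliver, so fewer than $p$ side outputs are released. Every tree needs at least $p$ of them, so no tree delivers, and no amplifier releases anything. This gives (G2). If no entry at all is received, then the trees receive nothing, which gives (G3).

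\paragraph{Case 3: (T2) holds throughout, and both (T4) and (T5) fail.}
In a run, the nodes together receive as many resources as they release. By (T2), it follows that \emph{each} node releases exactly as many as it receives.

Take a balanced trade in which some $x^*\in R$ has no swap into $W$, with $|R|=p+1$ minimal. Then $p\ge1$. Call this an \emph{$\alpha$-node}. Its output $x^*$ is \emph{special}, and its other outputs are \emph{ordinary}. By minimality, if it releases $x^*$, it carries out its whole trade. In the same way, the failure of (T5) gives a \emph{$\beta$-node} with $q+1\ge2$ inputs, which carries out its whole trade if it receives its special input.

For each positive multiple $L$ of $p$, we build an acyclic block $A_L$ with $L$ entries and with exits $1,\dots,L$, such that
\begin{equation}\label{eq:A}
\text{if exit $j$ is released, then so are the exits $1,\dots,j-p$.}
\end{equation}
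The block $A_p$ consists of $p$ direct connections. For $L>p$, form a chain of $L-p$ $\alpha$-nodes, in which the ordinary outputs of each are inputs of the next. The other $L$ inputs are the entries. The ordinary outputs of the last node are the exits $1,\dots,p$. The special outputs enter a copy of $A_{L-p}$, whose exits become $p+1,\dots,L$.

If an exit $j>p$ is released, then some node of the chain releases its special output, and hence all its ordinary outputs. The next node receives at least $p$ resources, so it releases at least $p$. Whether or not its special output is among them, it releases all its ordinary outputs. Continuing along the chain, we find that the exits $1,\dots,p$ are released. Now (\ref{eq:A}) follows by induction.

Exchange the roles of inputs and outputs, use $\beta$-nodes, and reverse the numbering. For multiples $L$ of $q$, this gives an acyclic block $B_L$ such that
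\begin{equation}\label{eq:B}
\text{if entry $j$ is received, then so are the entries $j+q,\dots,L$.}
\end{equation}
Choose a multiple $L$ of $pq$ with $L\ge p+q+k$. Identify exit $j$ of $A_L$ with entry $j$ of $B_L$, and let $J$ be the set of those $j$ that move in a run.

Suppose $j\in J$. If $j\le L-q$, then $L\in J$ by (\ref{eq:B}). Otherwise $j>p$, so $1\in J$ by (\ref{eq:A}), and again $L\in J$. Hence $1,\dots,L-p\in J$, and then $1+q,\dots,L\in J$. So $J$ is empty or everything.

The number of entries that $A_L$ receives and the number of exits that $B_L$ releases both equal $|J|$. If this number is zero, nothing moves in the two acyclic blocks. Finally, identify $L-k$ exits of $B_L$ with $L-k$ entries of $A_L$. The result is a $k$-gate, and it has $O(k^2)$ nodes if $L$ is chosen minimal.
\end{proof}

\begin{proof}[Proof of theorems \ref{thm:po} and \ref{thm:strict}]
The problem is in $\mathsf{coNP}$, with an improvement as certificate. Lemma \ref{lem:alg} proves the statements about exchange classes.

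Let all types be bijunctive. For each agent $i$, we decide by 2-satisfiability whether $i$ can gain while nobody loses. The variables say which agent gets which resource, and clauses of length two keep the bundles disjoint. For each agent $j$ and each $C$ with $|C|\le2$ such that $\mathcal{O}\setminus C$ is not good enough for $j$, a clause requires that $j$ gets a member of $C$.

Now let $\Gamma$ not be an exchange class, and let $u\in\Gamma$ not be bijunctive. Take a violating pair $Y,t$ and a minimal $C\subseteq S\setminus Y$ with $u(S\setminus C)<t$. Then $|C|\ge3$, and $Z=S\setminus C$ satisfies $u(Z)<t\le u(Z+c)$ for all $c\in C$. The worst bundle $Z+c$ gives a choice node, with output $c$ and two other members of $C$ as inputs. So lemma \ref{lem:network} applies.

We must also keep the locked resources away from the nodes. For each locked resource, make a new copy of $C$ that contains it. Add $|C|$ agents of type $u$, each with a private copy of $Z$, and give each his $Z$ and one member of the common $C$. If none of them loses utility, each still has exactly one member of $C$. Their total utility then cannot increase, so none of them gains.

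Give the nodes their bundles and leave the spares free. An improvement of this allocation gives no locked resource to a node. Returning each resource to its original holder, unless it went to a node that has it as an input, turns the improvement into a run in which a node gains. By (a), (b) and (c), the allocation is Pareto-optimal if and only if $\varphi$ is unsatisfiable. Adding tautological clauses makes all literals occur, so the problem is $\mathsf{coNP}$-hard. This proves theorem \ref{thm:strict}.

Finally, a plain type that violates (T1) is not bijunctive. Indeed, by (P1) the output and the inputs of its conjunction node each have positive utility on their own, so we can take $Y=\varnothing$ and a small $t>0$. Thus one type provides the conjunction, bonus and choice nodes and the locks. In cases 1 and 3 it can be the type that violates (T3) or (T4), respectively. At most one further type is used. For the statement about prices, apply (d) to the unsatisfiable formula made of all four clauses on two variables.
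\end{proof}

\section{Complexity of deciding whether an efficient and envy-free allocation exists}\label{sec:eef}

\begin{definition}[EEF-EXISTENCE($\Gamma$)]
Given a $\Gamma$-setting, decide whether it has an \emph{EEF allocation}: one that is envy-free, and Pareto-optimal among all allocations.
\end{definition}

\begin{theorem}\label{thm:eef}
Let $\Gamma$ be a class of plain types that contains the counting types. If $\Gamma$ is an exchange class on large bundles, then EEF-EXISTENCE($\Gamma$) is $\mathsf{NP}$-complete. Otherwise it is $\Sigma_2^p$-complete.
\end{theorem}

For example, adding the single additive type $(2,1,1)$ to the counting types makes the problem $\Sigma_2^p$-complete. Adding both $(3,1,1)$ and $(3,2,2)$ leaves it in $\mathsf{NP}$, since property II holds at their large bundles, although Pareto-optimality is then $\mathsf{coNP}$-complete. So the boundaries in theorems \ref{thm:po} and \ref{thm:eef} are different.

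\begin{proof}
In an EEF allocation every bundle is large. Indeed, a single resource that is better than an agent's bundle causes envy if it is allocated, and allows an improvement if it is free. Every bundle that is at least as good as a large bundle is large. So in the first case we can guess an allocation, check that it is envy-free with large bundles, and apply lemma \ref{lem:alg}. The problem is already $\mathsf{NP}$-hard for counting types \cite{BL}.

In the second case, membership in $\Sigma_2^p$ follows from the definition. For hardness we use the same $\Sigma_2^p$-complete problem as \cite{dK}. We are given a 3CNF formula $\varphi$ with \emph{universal} and \emph{existential} variables, in which we may assume that all literals occur. The question is whether some assignment $\tau$ of the universal variables has no satisfying extension.

Take the network $N_\varphi$ of lemma \ref{lem:network} with large bundles. Its choice nodes are counting agents who hold one of three resources. We add counting agents whose envy fixes the allocation, up to the choice of $\tau$. They play the part of the envy-protection agents of \cite{dK}.
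\begin{itemize}
\item For each node and each of its inputs $x$ that is not a spare, replace $x$ in the node's support by a new resource $y$. Add a \emph{keeper} with input $x$ and output $y$. For each locked resource, add a keeper with that output and no input.
\item For a universal variable $v$, the resource $e_v$ is now the input of two keepers. Replace it there by new resources $d_v$ and $d_{\neg v}$, according to the labels. Add one more keeper, the \emph{switch}, with input $e_v$ and outputs $d_v,d_{\neg v}$. For each of the two literals $\ell$, add a \emph{sink}, whose support is $d_\ell$ and one private resource.
\item The support of a keeper consists of his input, his outputs, and three new resources $\mu,\rho,\rho'$. Add a \emph{rival} with support $\{\rho,\rho'\}$.
\item For each keeper, \emph{watch} the pairs $\{\mu,\rho\}$ and $\{\mu,\rho'\}$, and the pair formed by $\mu$ and his input. For each switch, also watch $\{d_v,d_{\neg v}\}$. To watch a pair, add three \emph{watchers} with a common support, consisting of the pair and three new resources.
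\end{itemize}

For an assignment $\tau$ of the universal variables, define the allocation $a^\tau$ as follows. The nodes hold their bundles, and the spares are free. A keeper holds $\mu$ and his output; for a switch this is $d_\ell$ for the true literal $\ell$. A sink holds his private resource, and also $d_\ell$ if his literal $\ell$ is false. A rival holds his support. Each watcher holds one of the three new resources of his group.

By the three lemmas below, an EEF allocation exists if and only if some $\tau$ has no satisfying extension. This proves the theorem.
\end{proof}

\begin{lemma}
Every $a^\tau$ is envy-free.
\end{lemma}
\begin{proof}
A node has a large bundle, and the other resources of its support are free or held by distinct keepers. A keeper has utility 2, and nobody holds more than two resources of his support. A rival has his whole support, and a sink has at least half of his. A watcher has utility 1, and nobody holds two resources of his support.
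\end{proof}

\begin{lemma}
If there is an EEF allocation $b$, then some $a^\tau$ is Pareto-optimal.
\end{lemma}
\begin{proof}
Since $b$ is Pareto-optimal, every resource that a counting agent values is held by an agent who has it in his support. The three watchers of a pair have equal utilities, and these add up to at least 3 and at most 5. So each has utility 1. Hence they hold no member of the pair, and nobody holds both members.

It follows that each keeper holds his $\mu$, and therefore holds neither $\rho$, nor $\rho'$, nor his input. His rival then holds $\rho$ and $\rho'$. To avoid envy the keeper must hold an output. A switch holds exactly one output, and this defines $\tau$.

The sink of a true literal has utility at most 1. Outside its original bundle, a node can hold only spares from its support, and by (a) these do not help it. So no agent is better off in $b$ than in $a^\tau$. As $b$ is Pareto-optimal, the two utility vectors are equal, and $a^\tau$ is Pareto-optimal too.
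\end{proof}

\begin{lemma}
The allocation $a^\tau$ is Pareto-optimal if and only if $\tau$ has no satisfying extension.
\end{lemma}
\begin{proof}
Given a satisfying extension, take the run from (c). Whenever it moves an output, let the keepers on that connection take their input and pass on their output. No keeper loses, and a node gains.

Conversely, let $\tau$ have no satisfying extension, and let nobody be worse off in $b$ than in $a^\tau$. The rivals and the sinks of false literals hold their whole supports in $a^\tau$, so they also do in $b$. Therefore:
\begin{itemize}
\item[($*$)] a keeper who does not hold an input in $b$ still holds both his resources from $a^\tau$.
\end{itemize}
In particular, no node gets a locked resource, and the keeper with input $d_\ell$ keeps his output if $\ell$ is false.

Define a run of $N_\varphi$ by letting a node receive an input when, in $b$, it holds that spare or the resource that replaced that input. In the latter case, by ($*$), the original output is held in $b$ by the keeper or switch on that connection. So no output is received twice, and no node is worse off in the run than in $b$. For a universal $v$, only the node of the true literal can receive $e_v$. By (b), the run is trivial.

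By (a), no node gains in $b$, and every node holds all its outputs. Apply ($*$) to the keepers whose inputs are outputs of nodes, and then to the keepers behind the switches. All keepers hold what they held in $a^\tau$. So no keeper, rival or sink gains, and no watched resource has moved. The three watchers of a pair share the same three resources as before, so none of them gains either.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABLLM} H.~Aziz, P.~Bir\'o, J.~Lang, J.~Lesca and J.~Monnot. Efficient reallocation under additive and responsive preferences. \emph{Theoretical Computer Science} 790, 2019.
\bibitem{BNT} M.~Babaioff, N.~Nisan and I.~Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. arXiv:1703.08150.
\bibitem{BCIZ} N.~Benabbou, M.~Chakraborty, A.~Igarashi and Y.~Zick. Finding fair and efficient allocations when valuations don't add up. arXiv:2003.07060.
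\bibitem{BD} I.~Bez\'akov\'a and V.~Dani. Allocating indivisible goods. \emph{SIGecom Exchanges} 5, 2005.
\bibitem{BL} S.~Bouveret and J.~Lang. Efficiency and envy-freeness in fair division of indivisible goods: logical representation and complexity. \emph{Journal of Artificial Intelligence Research} 32, 2008.
\bibitem{BT} X.~Bu and B.~Tao. Fair and efficient allocations: decision problems in the gap of polynomial hierarchy. arXiv:2609.31849.
\bibitem{CF} J.~Coreno and D.~Feng. Axioms for top trading cycles in multi-object reallocation. arXiv:2404.04822.
\bibitem{FLSTY} E.~Fujita, J.~Lesca, A.~Sonoda, T.~Todo and M.~Yokoo. A complexity approach for core-selecting exchange under conditionally lexicographic preferences. \emph{Journal of Artificial Intelligence Research} 63, 2018.
\bibitem{JT} J.~Jin and B.~Tao. On Pareto-optimal and fair allocations with personalized bi-valued utilities. arXiv:2507.18251.
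\bibitem{dK} B.~de Keijzer. Three new complexity results for resource allocation problems. arXiv:0810.0532.
\bibitem{Mur} K.~Murota. Valuated matroid intersection II: algorithms. \emph{SIAM Journal on Discrete Mathematics} 9, 1996.
\bibitem{PL} R.~Paes Leme. Gross substitutability: an algorithmic survey. \emph{Games and Economic Behavior} 106, 2017.
\bibitem{RGP} H.~Reijnierse, A.~van Gellekom and J.~Potters. Verifying gross substitutability. \emph{Economic Theory} 20, 2002.
\bibitem{RT} T.~Roughgarden and I.~Talgam-Cohen. Why prices need algorithms. In \emph{Proceedings of EC}, 2015.
\bibitem{Sch} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC}, 1978.
\bibitem{Tov} C.~A.~Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 1984.
\end{thebibliography}

\end{document}
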